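# Principal Eigenstate Shadows from Pairwise Similarity and Unlabeled Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy quantum state is a mixture of its eigenstates, and often only the top one matters. The *principal eigenstate shadows* problem asks how many copies must be measured so that an observable, revealed afterwards, can be evaluated on that eigenstate. We determine this number by treating eigenstates as hidden classes and testing copies for similarity. Suppose the top eigenvalue is at least $(1+\gamma)/2$ and the observable has squared Frobenius norm at most $B$. Then
$$\Theta\left(\frac{\sqrt{B\log(1/\delta)}}{\epsilon}+\frac{\log(1/\delta)}{\gamma^2\epsilon^2}\right)$$
copies are necessary and sufficient for accuracy $\epsilon$ and confidence $1-\delta$. The cost of the observable and the cost of a small gap therefore add, whereas earlier methods multiply them. We also obtain matching bounds for an arbitrary top eigenvalue and gap, provided $\epsilon$ is small compared with the top eigenvalue.

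## 1. Introduction

Learning a quantum state in full takes a number of copies that grows with its dimension. *Classical shadows* (Huang et al., 2020) ask for less. The learner measures its copies of $\rho$, keeps a classical record, and later predicts $\operatorname{tr}(O\rho)$ for an observable $O$ that was unknown during the measurement. When the copies are noisy, however, the object of interest is the principal eigenstate of $\rho$. Grier et al. (2024b) posed this variant for top eigenvalue above $1/2$. They left its optimal sample complexity open, except for states that are very nearly pure.

Three lines of research bear on the question:

(i) *Shadows with joint measurements* (Grier et al., 2024a; Grier, Liu and Mahajan, 2024; Pelecanos et al., 2025) estimate properties of $\rho$ itself.

(ii) *Virtual distillation* (Huggins et al., 2021; Seif et al., 2023) estimates properties of powers of $\rho$.

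(iii) *Purity amplification* (Cirac et al., 1999; Childs et al., 2025; Li et al., 2026; Scharnhorst et al., 2026) prepares approximate copies of the eigenstate.

The latest results in (iii), followed by pure-state shadows, give the optimal order when the spectral gap and the confidence are constants. For a small gap, this route makes every measured copy more expensive, so the gap multiplies the dependence on $O$.

We take a different route, which has a parallel in weakly-supervised classification. Bao et al. (2018) train a classifier from *similar* pairs, whose members share an unknown class, together with unlabeled points. Their method rests on a decomposition of the data distribution. Similar pairs carry the *squared* class-priors and so favor the larger class, while dissimilar pairs are exactly *balanced*. Similarity alone therefore singles out the majority class. Table 1 translates this to quantum states.

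**Table 1.** Classification from similar and unlabeled (SU) data, and its quantum counterpart.

| SU classification | Principal eigenstate shadows |
|---|---|
| class, class-prior | eigenvector, eigenvalue |
| unlabeled point | copy of $\rho$ |
| similar pair | symmetric outcome of a swap test |
| dissimilar pair | antisymmetric outcome |
| majority class | principal eigenstate |

Our protocol tests for similarity repeatedly, comparing each new copy with a register of earlier ones. Write $\pi_1$ for the top eigenvalue and $\Delta$ for the gap. We make three contributions.

1. We show that these comparisons act on the hidden classes exactly as a classical urn process, and we bound the impurity of the urn (Sections 2 and 3).
2. We determine the sample complexity throughout the range $\pi_1>1/2$ of Grier et al. (2024b). One protocol attains it without knowing $\pi_1$, $B$, $\epsilon$ or $\delta$ (Section 4).
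3. For general spectra and $\epsilon\lesssim\pi_1$, we prove that the sample complexity is (Section 4)
$$\Theta\left(\frac{\sqrt{B\log(1/\delta)}}{\pi_1\epsilon}+\frac{\pi_1\log(1/\delta)}{\Delta^2\epsilon^2}\right).$$

## 2. Shadows from Pairwise Similarity and Unlabeled Copies

This section defines the problem, the two operations used by the protocol, and the estimator.

### 2.1 Preliminaries

Let $\rho=\sum_{j=1}^d\pi_j|j\rangle\langle j|$ be a state on $\mathbb C^d$, where $d\ge2$ and $\pi_1>\pi_2\ge\dots\ge\pi_d$. The eigenbasis is unknown and is used only in the analysis. We call $j$ a *class* and $\pi_j$ its *class-prior*.

For $1\le B\le d$, let $\mathrm{Obs}(B)$ be the set of Hermitian $O$ with $\|O\|\le1$ and $\operatorname{tr}O^2\le B$. We write $O_{ij}=\langle i|O|j\rangle$, so the target is $O_{11}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

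**Definition 1.** A *protocol* measures $\rho^{\otimes n}$ without knowing $O$, and then computes an estimate $\hat o$ from the outcome and $O$. The *sample complexity* $n^*(\mathcal S)$ of a family $\mathcal S$ of states is the least $n$ for which some protocol satisfies
$$\Pr[|\hat o-O_{11}|>\epsilon]\le\delta\qquad\text{for all }\rho\in\mathcal S,\ O\in\mathrm{Obs}(B).$$

Many observables can be handled at once by dividing $\delta$ by their number. We study the families
$$\mathcal M(\gamma)=\{\rho:2\pi_1-1\ge\gamma\},\qquad \mathcal G(q,\Delta)=\{\rho:q\le\pi_1\le2q,\ \pi_1-\pi_2\ge\Delta\},$$
where $0<\gamma\le1$ and $0<\Delta\le q\le1/2$.

### 2.2 Similar and Dissimilar Copies

Apply a swap test to two copies of $\rho$. The unnormalized state of one copy is $(\rho+\rho^2)/2$ on the symmetric outcome and $(\rho-\rho^2)/2$ on the antisymmetric one. With two classes,
$$\rho^2=\pi_1^2|1\rangle\langle1|+\pi_2^2|2\rangle\langle2|,\qquad \rho-\rho^2=\pi_1\pi_2\big(|1\rangle\langle1|+|2\rangle\langle2|\big).$$
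These are the similar and dissimilar parts in the decomposition of Bao et al. (2018). Keeping similar copies favors class 1, and discarding a dissimilar pair does not reduce its lead.

To iterate both effects, we keep a *register* of $m$ systems in the symmetric subspace $\mathrm{Sym}^m\subset(\mathbb C^d)^{\otimes m}$. Let $\Pi_m$ be the projector onto this subspace, and put $s=m+1$. Each of the following operations appends one fresh copy.

**Cancel:** Measure with the Kraus operators $\Pi_{m+1}$ (similar) and $\sqrt{2m/s}\,\Lambda$ (dissimilar), where $\Lambda$ is the antisymmetric projector on the last two systems. On the similar outcome keep everything. Otherwise discard those two systems. If $m=0$, keep the copy.

**Grow($\alpha$):** Measure $\{\Pi_{m+1},I-\Pi_{m+1}\}$. On the first outcome keep everything with probability $\alpha\in(0,1]$. In all other cases discard the last system.

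Projection onto the symmetric subspace goes back to Barenco et al. (1997). Cancel is a quantum form of the majority vote of Boyer and Moore (1991). For qubits it reduces to the singlet removal of Cirac et al. (1999), and Bene Watts et al. (2026) give other uses of antisymmetric extraction.

For $N\in\mathbb N^d$ with $|N|=m$, let $|N\rangle$ be the normalized sum of all basis words containing $N_j$ letters $j$. Let $e_j$ be the $j$th unit vector of $\mathbb N^d$, and write
$$A=N_1,\qquad K=m-N_1,\qquad w_j=\frac{\pi_j(N_j+1)}{s}.$$

**Lemma 1.** *Both operations are valid instruments. Each maps $|N\rangle\langle N|$ to a mixture of states $|N'\rangle\langle N'|$, with the following transition probabilities.*

- *Cancel: $N'=N+e_j$ with probability $w_j$, and $N'=N-e_i$ with probability $(1-\pi_i)N_i/s$. Equivalently, draw a class $j\sim\pi$, add it with probability $(N_j+1)/s$, and otherwise remove a uniformly random item of a class other than $j$.*
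- *Grow($\alpha$): $N'=N+e_j$ with probability $\alpha w_j$, and $N'=N+e_j-e_i$ with probability $(2-\alpha)w_jN_i/s$ for $i\ne j$. Otherwise $N'=N$.*

See Appendix A for the proof. The size of the register is always known to the learner. If the choice of operations depends only on past sizes and independent coins, the final state is $\mathbb E|N\rangle\langle N|$, where $N$ is the final value of the chain in Lemma 1. It therefore suffices to analyze this classical chain.

### 2.3 Estimation from a Register

We measure the register with the POVM $\{\dim(\mathrm{Sym}^m)\,(vv^*)^{\otimes m}dv\}$ of Hayashi (1998), where $dv$ is the uniform law on the unit sphere. We then draw an independent $R\sim\mathrm{Gamma}(m+d)$, store $m$ and $g=\sqrt R\,v$, and answer
$$\hat o=\frac{g^*Og-\operatorname{tr}O}{m}.\tag{1}$$
If $m=0$ we answer $0$. Apart from the random radius, this is the estimator of Grier et al. (2024a). Grier et al. (2024b) also analyze it through class counts.

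**Lemma 2.** *Let the register be in state $|N\rangle$ with $m\ge1$. For $O\in\mathrm{Obs}(B)$ and $L\ge1$, put*
$$c_j^O=\min\{1,L|O_{1j}|^2\},\qquad W_O=\sum_{j\ge2}c_j^ON_j\le K.$$
*With probability at least $1-11e^{-L}$,*
$$|\hat o-O_{11}|\le C\left(\frac{\sqrt{BL}+K+L}{m}+\sqrt{\frac{W_O+L}{m}}\right).$$

See Appendix B for the proof. The lemma asks only for a large register with a small *fraction* of minority items. Such a register may be orthogonal to $|1\rangle^{\otimes m}$, and this freedom is what makes it cheap to build.

## 3. Relation between Class-Prior and the Register

We first build a small register dominated by class 1, and then enlarge it.

### 3.1 Seeding by Cancellation

Let Seed($k$) start from the empty register and apply Cancel $T$ times, where $T$ is uniform on $\{k,\dots,2k-1\}$.

**Lemma 3.** *Let $\gamma=2\pi_1-1>0$, $L\ge1$ and $\gamma^2k\ge8L$. With probability at least $1-9e^{-L}$, Seed($k$) ends with $A\ge\gamma k/2$ and $K\le2L/\gamma$.*

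See Appendix C for the proof.

### 3.2 Growth by Similarity

Seeding may keep only a $\gamma$ fraction of its copies. The next lemma shows that Grow keeps a fraction of order $\alpha\pi_1$, whatever the gap, without spoiling the seed.

**Lemma 4.** *Start from a fixed $N$ with $m+1=s_{\rm in}\ge1/\pi_1$, and apply Grow($\alpha_s$) whenever $m+1=s$. Fix weights $c_2,\dots,c_d\in[0,1]$ and put*
$$Y=\frac{\sum_{j\ge2}c_jN_j}{A+1},\qquad\beta=\frac{\sum_{j\ge2}c_j\pi_j}{\pi_1}.$$
*Suppose that positive numbers $h_s,\kappa,\Gamma$ satisfy the following for all $s\ge s_{\rm in}$:*

*(a) $0\le s(h_{s+1}/h_s-1)\le\min\{3,\ (\pi_1-\pi_2)/(\alpha_s\pi_1)\}$;*

*(b) $24(\beta+1)\le\kappa\le\alpha_ss$;*

*(c) $\sum_{u\ge s_{\rm in}}h_u/(\alpha_uu^2)\le\Gamma$, and initially $h_{s_{\rm in}}Y\le\kappa\Gamma$.*

*Let $\sigma$ be the first time at which $K>A$, and let $C_0=2^{13}$. With probability at least $1-e^{-\kappa/C_0}$, we have $h_sY\le4\kappa\Gamma$ at all times up to and including $\sigma$. Before $\sigma$, each step increases $m$ with conditional probability at least $\alpha_s\pi_1/2$.*

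See Appendix D for the proof. With constant $h$, the lemma says that fast growth keeps the impurity fraction small. With $h_s=s^2$, it says that slow growth reduces that fraction.

### 3.3 Class-Prior-Dependent Protocols

**(Case 1) A majority class exists.** Given $n$ copies, put $k=\lfloor n/3\rfloor$.

> **Algorithm 1.** Run Seed($k$). Apply Grow(1) $k$ times. Measure the register and use (1).

**(Case 2) The state lies in $\mathcal G(q,\Delta)$.** Cancellation needs a majority, so we purify the few copies used for seeding. We use the following special case of a known theorem, and use it only here.

**Fact 1** (Scharnhorst et al., 2026). *For every $d$ and $\Delta$ there is a channel from $\lceil C/\Delta^2\rceil$ copies to one system with the following property. For every $\rho$ with $\pi_1-\pi_2\ge\Delta$, its output $\rho'$ satisfies $\langle1|\rho'|1\rangle\ge3/4$.*

We apply a Haar-random unitary to all inputs of this channel and its inverse to the output. The guarantee is preserved, and $\rho'$ now commutes with every unitary that commutes with $\rho$. Thus $\rho'$ is diagonal in the basis $\{|j\rangle\}$, and class 1 has prior at least $3/4$.

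With $M$ a sufficiently large universal constant, set $L=\log(25/\delta)$, $\alpha=\Delta/(8q)$, and
$$s_0=\left\lceil32C_0\Big(L+\frac1q\Big)\right\rceil,\quad s_1=\left\lceil\frac{s_0}\alpha\right\rceil,\quad s_2=\left\lceil\frac{ML}{\alpha\epsilon^2}\right\rceil,\quad s_3=s_2+\left\lceil\frac{M\sqrt{BL}}\epsilon\right\rceil.$$

> **Algorithm 2.** Run Seed($4s_0$) on copies of $\rho'$. Then switch to copies of $\rho$, applying Grow($\alpha$) when $s_1\le s<s_2$ and Grow(1) otherwise. When $s=s_3$, measure the register and use (1). Abort if the growth takes more than $\lceil32s_2/\Delta\rceil+\lceil4s_3/q\rceil$ steps.

## 4. Estimation Error Bound

We now state the guarantees of the two algorithms, followed by matching lower bounds.

**Theorem 1.** *Let $\pi_1>1/2$, $O\in\mathrm{Obs}(B)$, $L\ge1$ and $n\ge CL/(2\pi_1-1)^2$. With probability at least $1-22e^{-L}$, Algorithm 1 satisfies*
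$$|\hat o-O_{11}|\le C\left(\frac{\sqrt{BL}}n+\frac1{2\pi_1-1}\sqrt{\frac Ln}\right).$$

See Appendix E for the proof. The factor $1/(2\pi_1-1)$ also appears in the bound of Bao et al. (2018), where it multiplies the complexity of the model. Here the complexity term is free of it.

**Theorem 2.** *Let $\rho\in\mathcal G(q,\Delta)$, $O\in\mathrm{Obs}(B)$, $\epsilon\le q/4$ and $\delta\le1/2$. Algorithm 2 has error at most $\epsilon$ with probability at least $1-\delta$, and it uses at most*
$$C\left(\frac{\sqrt{B\log(1/\delta)}}{q\epsilon}+\frac{q\log(1/\delta)}{\Delta^2\epsilon^2}\right)$$
*copies.*

See Appendix F for the proof.

**Theorem 3.** *Let $\epsilon\le1/8$ and $\delta\le1/100$. For all $1\le B\le d$ and $0<\gamma\le1$,*
$$n^*(\mathcal M(\gamma))=\Theta\left(\frac{\sqrt{B\log(1/\delta)}}\epsilon+\frac{\log(1/\delta)}{\gamma^2\epsilon^2}\right).$$
*If also $\epsilon\le q/4$ and $d\ge B+1/q+2$, then*
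$$n^*(\mathcal G(q,\Delta))=\Theta\left(\frac{\sqrt{B\log(1/\delta)}}{q\epsilon}+\frac{q\log(1/\delta)}{\Delta^2\epsilon^2}\right).$$
*All implied constants are universal.*

See Appendix G for the proof. The first term of each lower bound comes from pure states. Grier et al. (2024a) proved the pure-state bound for constant $\delta$ and $B\le\epsilon d$, up to a logarithm, and Svetlichnyy (2026) treats ordinary shadows of mixed states. We prove the version we need for completeness. The main contribution is the pair of upper bounds.

## 5. Comparison with Baseline Methods

**Table 2.** Sufficient numbers of copies at constant confidence, up to constants. Here $\eta=1-\pi_1$.

| Method | Copies | Range |
|---|---|---|
| Baseline 1 | $B\eta/\epsilon^2+\eta/\epsilon^{5/2}$ | $\sqrt\epsilon\le\eta<1/2$; gap not tracked |
| Baseline 2 | $\sqrt B/(\Delta^2\epsilon)+1/(\Delta^2\epsilon^2)$ | any gap |
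| Algorithm 1 | $\sqrt B/\epsilon+1/(\gamma^2\epsilon^2)$ | $\mathcal M(\gamma)$ |
| Algorithm 2 | $\sqrt B/(q\epsilon)+q/(\Delta^2\epsilon^2)$ | $\mathcal G(q,\Delta)$, $\epsilon\le q/4$ |

**Baseline 1 (postselection).** Grier et al. (2024b) project blocks of copies onto the symmetric subspace and average the resulting estimates. A block survives with probability exponentially small in its length. Blocks must therefore be short, and the cost is linear in $B$ at constant noise.

**Baseline 2 (full purification).** The multi-output protocols of Li et al. (2026) and Scharnhorst et al. (2026) approximate $|1\rangle^{\otimes m}$ to constant fidelity from $O(m/\Delta^2)$ copies. Composing this with Grier et al. (2024a) gives the second row.

**Baseline 3 (one-site purification).** Li et al. (2026) also bound the error of a single output system, which is the earlier notion closest to our impurity fraction. Their finite-sample bound requires $m\le\Delta n/2$, so applying (1) to those outputs costs at least order $\sqrt B/(\Delta\epsilon)$. For larger $m$, their result is asymptotic in $n$ at fixed dimension and spectrum. It does not cover the regime $n\ll d$.

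For example, take $\pi_1$, $\epsilon$ and $\delta$ constant and $\Delta=B^{-1/4}$. Baseline 2 uses order $B$ copies and Baseline 3 at least order $B^{3/4}$, while the optimum is $\Theta(\sqrt B)$. In addition, taking medians multiplies the baselines by $\log(1/\delta)$, whereas our first term grows only with its square root.

## 6. Conclusion

We determined the sample complexity of principal eigenstate shadows up to universal constants, over the whole range of top eigenvalues in which the problem was posed. Discarding dissimilar pairs produces a seed dominated by the majority class. Keeping similar copies then enlarges it at a rate that does not depend on the gap. The same method is optimal for general spectra when $q$ and $\Delta$ are given and $\epsilon\le q/4$. We have not resolved the range $\epsilon>q/4$ for small $q$, and we have not treated lower eigenstates or gate complexity.

## A. Proof of Lemma 1

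By linearity, we may take the fresh copy to be $|j\rangle$ with probability $\pi_j$. Splitting off the last letter gives
$$|N\rangle=\sum_i\sqrt{N_i/m}\;|N-e_i\rangle|i\rangle.\tag{A.1}$$
In particular, discarding the last system removes a uniformly random item. Applying (A.1) in $\mathrm{Sym}^{m+1}$ yields
$$\Pi_{m+1}|N\rangle|j\rangle=\sqrt{(N_j+1)/s}\;|N+e_j\rangle.\tag{A.2}$$

**Cancel.** Let $P=\Pi_m\otimes I$, and let $S_i$ swap systems $i$ and $m+1$. Then
$$\Pi_{m+1}=\frac1sP\Big(I+\sum_{i\le m}S_i\Big)P=\frac1sP(I+mS_m)P=P-\frac{2m}sP\Lambda P.$$
So the two Kraus operators are complete on the range of $P$. By (A.1),
$$\sqrt{2m/s}\,\Lambda|N\rangle|j\rangle=\sum_{i\ne j}\sqrt{N_i/s}\;|N-e_i\rangle\,\frac{|ij\rangle-|ji\rangle}{\sqrt2}.$$
The pair states are orthonormal. Discarding them leaves $|N-e_i\rangle$ with probability $N_i/s$ for each $i\neq j$. Combine this with (A.2) and average over $j$.

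**Grow.** By (A.1) and (A.2),
$$(I-\Pi_{m+1})|N\rangle|j\rangle=\frac{m-N_j}s|N\rangle|j\rangle-\sum_{i\ne j}\frac{\sqrt{N_i(N_j+1)}}s|N+e_j-e_i\rangle|i\rangle.$$
After the last system is discarded, this branch contributes probability $w_jN_i/s$ to $N+e_j-e_i$. The symmetric branch contributes $\alpha w_j$ to $N+e_j$ and $(1-\alpha)w_jN_i/s$ to $N+e_j-e_i$. All remaining terms return $|N\rangle$. ∎

## B. Proof of Lemma 2

The outcome $v$ has density proportional to $\prod_j|v_j|^{2N_j}$. By polar coordinates, $g$ has density proportional to $\prod_j|g_j|^{2N_j}e^{-|g_j|^2}$. So the $g_j$ are independent with uniform phases, and $|g_j|^2$ is a sum of $N_j+1$ independent standard exponentials.

For independent standard exponentials $E_i$ and real $|\lambda_i|\le1$, the sub-gamma inequality (Boucheron et al., 2013, Section 2.4) gives
$$\Big|\sum_i\lambda_i(E_i-1)\Big|\le\sqrt{2L\textstyle\sum_i\lambda_i^2}+L\tag{B.1}$$
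with probability at least $1-2e^{-L}$. When all $\lambda_i\ge0$, this implies $\sum_i\lambda_iE_i\le2\sum_i\lambda_i+2L$.

Let $P$ project onto the classes $j\ge2$ with $N_j=0$. Write $g=g_1|1\rangle+x+y$ with $y=Pg$. Then $y$ is a standard complex Gaussian vector on the range of $P$, and
$$\begin{aligned}m(\hat o-O_{11})={}&(|g_1|^2-m)O_{11}+2\operatorname{Re}\sum_{j\ge2}\bar g_1O_{1j}g_j+\big(x^*Ox+2\operatorname{Re}x^*Oy\big)\\&+\big(y^*Oy-\operatorname{tr}PO\big)-\operatorname{tr}(I-P)O.\end{aligned}$$
We bound the five terms in order.

1. The mean of $|g_1|^2$ is $m-K+1$. By (B.1), the first term has modulus at most $K+1+\sqrt{2L(m+1)}+L$, and $|g_1|^2\le2(m+1+L)$.

2. Let $Q=\sum_{j\ge2}c_j^O|g_j|^2$. Since $\sum_j|O_{1j}|^2\le1$, we have $\sum_jc_j^O\le L$, and (B.1) gives $Q\le2W_O+4L$. By Cauchy–Schwarz, the indices with $c_j^O=1$ contribute at most $2|g_1|\sqrt Q$. For the other indices, condition on $g_1$ and all moduli. By Hoeffding's inequality over the phases, they contribute at most $2|g_1|\sqrt{2Q}$, except with probability $2e^{-L}$. The second term is thus at most $C\sqrt{(m+L)(W_O+L)}$.

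3. The mean of $\|x\|^2$ is at most $2K$, so (B.1) gives $\|x\|^2\le4K+2L$. Given $x$, the variable $x^*Oy$ is complex Gaussian with variance at most $\|x\|^2$. Hence $|x^*Oy|\le\sqrt L\|x\|$, except with probability $e^{-L}$. The third term is at most $C(K+L)$.

4. Diagonalize $POP$. By (B.1), the fourth term is at most $\sqrt{2BL}+L$.

5. The rank of $I-P$ is at most $K+1$, which bounds the last term.

The failure probabilities sum to $11e^{-L}$. Finally, $\sqrt{L(W_O+L)}\le K+L$, and dividing by $m$ gives the claim. ∎

## C. Proof of Lemma 3

**The lead of class 1.** If the drawn class is 1, then $A-K$ rises by one, whichever outcome occurs. Otherwise it falls by at most one. After $t$ steps, $A-K$ is therefore at least a sum of $t$ independent signs of mean $\gamma$. Conditioning on $T$ and using Hoeffding's inequality gives
$$\Pr[A-K<\gamma k/2]\le e^{-\gamma^2k/8}\le e^{-L}.\tag{C.1}$$

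**The minority count.** We embed the chain in continuous time, in the manner of Athreya and Karlin (1968). Let $\tilde N_j(\tau)$ be *independent* birth–death processes started at zero, with birth rate $\pi_j(\tilde N_j+1)$ and death rate $(1-\pi_j)\tilde N_j$. Coordinate $j$ jumps at rate $\tilde N_j+\pi_j$, so the total rate is $|\tilde N|+1$. By Lemma 1, the jump chain is the Cancel chain. Define $\tilde A$ and $\tilde K$ from $\tilde N$ as before.

For $j\ge2$, detailed balance shows that the stationary law of $\tilde N_j$ is geometric with mean
$$\mu_j=\frac{\pi_j}{1-2\pi_j}\le\frac{\pi_j}\gamma.$$
A birth–death process started at zero is stochastically dominated by its stationary version. Since $\sum_{j\ge2}\gamma\mu_j\le1/2$, for every $\tau$ we get
$$\mathbb E(1+\gamma)^{\tilde K(\tau)}\le\prod_{j\ge2}\frac1{1-\gamma\mu_j}\le2.$$
As $\log(1+\gamma)\ge\gamma/2$, Markov's inequality yields
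$$\Pr[\tilde K(\tau)>2L/\gamma]\le2e^{-L}.\tag{C.2}$$

It remains to return to discrete time. Let $\mathcal E=\{N:2L/\gamma<K\le A\}$. Let $J(\tau)$ count all jumps up to time $\tau$, and let $J_1(\tau)\le J(\tau)$ count those of coordinate 1. A holding time multiplied by its rate has mean one. Hence, with $N(t)$ the state after $t$ steps,
$$\sum_{t=0}^{2k-1}\Pr[N(t)\in\mathcal E]=\mathbb E\int_0^\infty(|\tilde N|+1)\,\mathbf 1\{\tilde N\in\mathcal E,\ J<2k\}\,d\tau.$$
On $\mathcal E$ we have $|N|+1\le2A+1\le2(A+\pi_1)$. Also, $\tilde K$ is independent of $(\tilde A,J_1)$. By (C.2), the right side is at most
$$4e^{-L}\;\mathbb E\int_0^\infty(\tilde A+\pi_1)\,\mathbf 1\{J_1<2k\}\,d\tau=4e^{-L}\cdot2k.$$
The equality holds because $\tilde A+\pi_1$ is the jump rate of coordinate 1. Since $T$ is uniform on $k$ of these times, $\Pr[N(T)\in\mathcal E]\le8e^{-L}$. Together with (C.1), this proves the lemma. ∎

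## D. Proof of Lemma 4

Consider one step taken before $\sigma$, and condition on the past. A prime denotes a value after the step, and $\partial F=F'-F$. Write $\alpha=\alpha_s$, $a=A+1$, $W=\sum_{j\ge2}c_jN_j$ and $w=\sum_jw_j$. Let $\chi$ be the indicator that $m$ increases.

Since $K\le A$ and $s\ge\max\{24,1/\pi_1\}$,
$$a\ge s/2,\qquad a'\ge s/4,\qquad Y\le1,\qquad\chi Y'\le1,\qquad\pi_1/2\le w\le2\pi_1.$$
In particular, $\mathbb E\chi=\alpha w\ge\alpha\pi_1/2$, which is the last claim of the lemma.

**Drift of $Y$.** Removing a uniformly random item does not increase $Y$ in expectation. Indeed, from any nonempty state the new expectation is
$$\frac1{A+K}\left(\frac{KW-W}{A+1}+W\,\mathbf 1\{A>0\}\right)\le\frac W{A+1}.$$
The exchange moves in Lemma 1 add $j$ with weight $(2-\alpha)w_j$ and then remove a uniformly random item. The case $i=j$ may be included, because its increment is zero. Therefore $\mathbb E\,\partial Y\le2G$, where
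$$\begin{aligned}G=\sum_jw_j\big(Y(N+e_j)-Y(N)\big)&\le-\frac{\pi_1Y}s\cdot\frac a{a+1}+\frac{\pi_2W+\pi_1\beta}{sa}\\&\le-\frac{(\pi_1-\pi_2)Y}s+\frac{2\pi_1(\beta+1)}{s^2}\\&\le-\frac{(\pi_1-\pi_2)Y}s+\frac{\pi_1\kappa}{12s^2}.\end{aligned}$$
The last step uses (b). We also have
$$\mathbb E[\chi Y']=\alpha(wY+G)\le2\alpha\pi_1Y+\frac{\pi_1\kappa}{12s^2}.\tag{D.1}$$

**A potential with negative drift.** Put
$$\Gamma_s=\sum_{u\ge s}\frac{h_u}{\alpha_uu^2},\qquad Z=h_sY+\kappa\Gamma_s,\qquad\omega=s\Big(\frac{h_{s+1}}{h_s}-1\Big).$$
Since $h$ is nondecreasing, $h_s/s\le\Gamma_s\le\Gamma$. The increment of $Z$ satisfies
$$\frac{\partial Z}{h_s}=\partial Y+\frac\omega s\chi Y'-\frac\kappa{\alpha s^2}\chi.\tag{D.2}$$
By (a), $\omega\alpha\pi_1\le\pi_1-\pi_2$. So after taking expectations, the terms proportional to $Y$ have a nonpositive sum. Using $\omega/s\le1$ for the rest,
$$\mathbb E\,\partial Z\le\frac{\pi_1h_s\kappa}{s^2}\Big(\frac16+\frac1{12}-\frac12\Big)=-\frac{\pi_1h_s\kappa}{4s^2}.\tag{D.3}$$

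**Fluctuations.** We have $\partial Y=(\partial W-Y\partial a)/a'$, with $|\partial W|\le1$ and $|\partial a|\le1$. By (D.2), (a) and (b),
$$|\partial Z|\le(8+3+1)h_s/s\le12\Gamma.$$
Lemma 1 gives
$$\mathbb E|\partial W|\le2\sum_{j\ge2}c_jw_j+\frac{2wW}s\le\pi_1\Big(6Y+\frac{2\beta}s\Big),\qquad\mathbb E|\partial a|\le2w\le4\pi_1.$$
Using these bounds, (D.1) and (b), the second moments of the three terms in (D.2) are at most
$$\frac{32\pi_1}{s^2}\Big(10Y+\frac{2\beta}s\Big),\qquad\frac{9\pi_1}{s^2}\Big(2Y+\frac\kappa{12s^2}\Big),\qquad\frac{2\pi_1\kappa}{s^3}.$$
Multiplying their sum by $3h_s^2$ gives
$$\mathbb E(\partial Z)^2\le\frac{2^{10}\pi_1h_s^2}{s^2}\Big(Y+\frac\kappa s\Big)\le\frac{2^{10}\pi_1h_s}{s^2}Z.\tag{D.4}$$

**Conclusion.** Let $\theta=2^{-14}/\Gamma$, so that $|\theta\,\partial Z|\le1$. Whenever $Z\le4\kappa\Gamma$, (D.3) and (D.4) imply
$$\mathbb Ee^{\theta\partial Z}\le1+\theta\,\mathbb E\,\partial Z+\theta^2\,\mathbb E(\partial Z)^2\le1.$$
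Thus $e^{\theta Z}$ is a supermartingale when stopped at $\sigma$ or at the first time $Z>4\kappa\Gamma$, whichever is earlier. By (c), $Z\le2\kappa\Gamma$ initially. By the maximal inequality, $Z$ exceeds $4\kappa\Gamma$ by time $\sigma$ with probability at most $e^{-2\theta\kappa\Gamma}=e^{-\kappa/C_0}$. Since $h_sY\le Z$, the lemma follows. ∎

## E. Proof of Theorem 1

Let $\gamma=2\pi_1-1$. By the assumption on $n$, we may suppose $\gamma^2k\ge32C_0L$. By Lemma 3, except with probability $9e^{-L}$, the seed has $A\ge\gamma k/2$ and $K\le2L/\gamma$.

Given such a seed, apply Lemma 4 with
$$\alpha_s=h_s=c_j=1,\qquad\kappa=\frac{C_0L}\gamma,\qquad\Gamma=\frac4{\gamma k}.$$
Condition (a) is trivial. Condition (b) and $s_{\rm in}\ge1/\pi_1$ hold because $\beta\le1$ and $s_{\rm in}\ge\gamma k/2\ge\kappa$. Condition (c) holds because $\sum_{u\ge s}u^{-2}\le2/s$ and initially $Y\le4L/(\gamma^2k)$.

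So, except with probability $e^{-L}$,
$$\frac K{A+1}\le\frac{16C_0L}{\gamma^2k}\le\frac12$$
up to and including $\sigma$. At time $\sigma$ this ratio would be at least 1, so $\sigma=\infty$.

Before $\sigma$, each step enlarges the register with conditional probability at least $1/4$. By the Chernoff bound, the event that $\sigma=\infty$ and the final $m$ is below $k/8$ has probability at most $e^{-k/32}\le e^{-L}$.

Outside these events, $m\ge k/8$ and $(K+L)/m\le CL/(\gamma^2k)$. Lemma 2 with $W_O\le K$ gives the stated bound. The total failure probability is at most $(9+1+1+11)e^{-L}$. ∎

## F. Proof of Theorem 2

Put $\kappa_1=C_0(L+1/q)$ and $\kappa_2=C_0L$. Since $\epsilon\le q$, we have $s_1\le CL/(\alpha\epsilon)$. For large $M$ this gives
$$s_1\le s_2,\qquad s_1^2\le Ls_2/\alpha.\tag{F.1}$$

**The seed.** Apply Lemma 3 to $\rho'$, for which $\gamma\ge1/2$. Except with probability $9e^{-L}$, the seed has $A\ge s_0$ and $K\le4L$. Also $s_{\rm in}\le8s_0\le s_1$, because $\alpha\le1/8$. Throughout the growth,
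$$\alpha_ss\ge s_0\ge\kappa_1\ge\max\{\kappa_2,1/\pi_1\}.$$
We use two choices of weights. For $c_j=1$ we have $\beta+1\le1/q$, and we take $\kappa=\kappa_1$. For $c_j=c_j^O$ we have $\beta\le L$, and we take $\kappa=\kappa_2$. Condition (b) of Lemma 4 holds in both cases.

**Class 1 stays in the majority.** Apply Lemma 4 with $c_j=1$, $h_s=1$ and $\Gamma=4/s_0$. The series in (c) is at most $2/s_0+2/(\alpha s_1)\le\Gamma$, and initially $Y\le4L/s_0\le\kappa_1\Gamma$. Except with probability $e^{-L}$, we get $K/(A+1)\le16\kappa_1/s_0\le1/2$ up to and including $\sigma$. Hence $\sigma=\infty$.

**The impurity decreases.** Now take
$$h_s=\big(\min\{\max\{s,s_1\},s_2\}\big)^2,\qquad\Gamma=4s_2/\alpha.$$
The sequence $h$ increases only when $s_1\le s<s_2$. There $s(h_{s+1}/h_s-1)\le3$ and $(\pi_1-\pi_2)/(\alpha\pi_1)\ge4$, so (a) holds. By (F.1), the series in (c) is at most
$$\frac{2s_1^2}{s_0}+\frac{s_2}\alpha+2s_2\le\Gamma.$$
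Initially, $h_sY\le s_1^2\le\kappa\Gamma$ for both choices of weights.

Apply Lemma 4 to each choice. At $s=s_3$ we have $h_s=s_2^2$, and so $Y\le16\kappa/(\alpha s_2)$. Except with further probability $2e^{-L}$, this gives
$$\frac K{A+1}\le\frac{32C_0\epsilon}M,\qquad\frac{W_O}{A+1}\le\frac{16C_0\epsilon^2}M.$$
The final size satisfies $m\ge M\max\{L/\epsilon^2,\sqrt{BL}/\epsilon\}$. By Lemma 2, the error is at most $C\epsilon/\sqrt M$, except with probability $11e^{-L}$. This is at most $\epsilon$ for large $M$.

**The number of copies.** Before $\sigma$, a step of Grow($\alpha$) enlarges the register with probability at least $\Delta/16$. A step of Grow(1) does so with probability at least $q/2$. At most $s_2$ and $s_3$ enlargements are needed, respectively. By the Chernoff bound, the event that $\sigma=\infty$ and the algorithm aborts has probability at most $e^{-s_2/4}+e^{-s_3/4}\le2e^{-L}$.

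The total failure probability is at most $25e^{-L}=\delta$. The number of copies is at most
$$C\left(\frac{s_0}{\Delta^2}+\frac{s_2}\Delta+\frac{s_3}q\right).$$
Since $s_0\le CL/q\le CqL/\epsilon^2$ and $\Delta\le q$, this has the stated order. ∎

## G. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For the lower bounds, put $L=\log(1/\delta)$ and fix a valid protocol that uses $n$ copies.

### G.1 The Term Depending on the Gap

Let $\sigma_x,\sigma_z$ be Pauli matrices, let $\sin\vartheta=3\epsilon$, and define
$$\tau_\pm=\tfrac12\big(I+b(\cos\vartheta\,\sigma_z\pm\sin\vartheta\,\sigma_x)\big),\qquad\rho_\pm=a\,\tau_\pm\oplus(1-a)I_r/r.$$

For $\mathcal M(\gamma)$, take $a=1$ and $b=\gamma$, and omit the second block.

For $\mathcal G(q,\Delta)$, take $a=\min\{1,4q-\Delta\}$, $b=\Delta/a$ and $r=\lceil1/q\rceil$. The first block has eigenvalues $(a\pm\Delta)/2$, and the larger one lies in $[q,2q]$. If $a<1$, the larger one equals $2q$ and the second block has eigenvalues at most $q$. Thus $\rho_\pm\in\mathcal G(q,\Delta)$, and $ab^2\le\Delta^2/q$.

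The projector $O=(I+\sigma_x)/2$ on the first block lies in $\mathrm{Obs}(1)$. Its targets under $\rho_\pm$ are $(1\pm3\epsilon)/2$. The protocol therefore distinguishes the two states with both error probabilities at most $\delta$.

The squared fidelity of the two qubit states is
$$\operatorname{tr}(\tau_+\tau_-)+2\sqrt{\det\tau_+\det\tau_-}=1-9b^2\epsilon^2.$$
So the root fidelity of $\rho_\pm$ satisfies $f\ge1-9ab^2\epsilon^2$. By the Helstrom and Fuchs–van de Graaf inequalities,
$$2\delta\ge1-\sqrt{1-f^{2n}}\ge\tfrac12f^{2n}\ge\tfrac12e^{-36nab^2\epsilon^2}.$$
Hence $n\ge cL/(ab^2\epsilon^2)$, which gives the second term for both families.

### G.2 The Term Depending on $B$

Let $C'$ be a large universal constant. If $B\epsilon^2\le C'L$, then the first term is at most a constant times the second, because $\gamma\le1$ and $\Delta\le q$. So assume $B\epsilon^2>C'L$, and let $D=2\lfloor B/2\rfloor\ge B/2$.

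**Pure states.** Suppose first that the protocol is valid for all pure states $\psi\in\mathbb C^D$. Let $O$ be a Haar-random conjugate of a traceless diagonal matrix of signs. Put $t=4\epsilon$ and $H=I+tO$.

For a uniform unit vector $v$, the variable $X=v^*Ov$ has density proportional to $(1-x^2)^{D/2-1}$. It is symmetric, and
$$\mathbb EX^{2\ell}=\frac{(2\ell-1)!!}{(D+1)(D+3)\cdots(D+2\ell-1)}\le\frac{(2\ell-1)!!}{D^\ell}.$$
Thus $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(2D)}$ for all real $\lambda$. We compare two experiments.

- Under $P_0$, the state is $\psi=v$, independent of $O$. The average input is $\Pi_n/D_n$, where $D_n=\operatorname{tr}\Pi_n$.
- Under $P_1$, the vector $v$ has density $(1+tX)^n/z$ given $O$, and $\psi=H^{1/2}v/\|H^{1/2}v\|$. Here $z=\mathbb E(1+tX)^n\ge1$. Given $O$, the average input is $H^{\otimes n}\Pi_n/(zD_n)$.

Let $\mathcal E=\{\hat o\ge3\epsilon\}$. Under $P_0$ the target is $X$, so
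$$P_0(\mathcal E)\le\delta+e^{-2D\epsilon^2}\le2\delta.$$
Under $P_1$ the target is $(X+t)/(1+tX)$, which is at least $4\epsilon$ when $X\ge0$. The tilt is increasing in $X$, so $P_1(X\ge0)\ge1/2$. Hence $P_1(\mathcal E)\ge1/3$.

Include all randomness of the protocol in its outcome $y$. Its POVM, compressed to $\mathrm{Sym}^n$, can be written as $D_n\,\xi_y\,\mu(dy)$, where $\mu$ is the law of $y$ under $P_0$ and each $\xi_y$ is a density matrix. The likelihood ratio of $(O,y)$ is $\operatorname{tr}(\xi_yH^{\otimes n})/z$. Since $O$ and $y$ are independent under $P_0$,
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2\le\int\operatorname{tr}\big[(\xi_y\otimes\xi_y)\,\mathbb EH^{\otimes2n}\big]\,\mu(dy)\le\big\|\mathbb EH^{\otimes2n}\big\|.$$

The positive operator $\mathbb EH^{\otimes2n}$ commutes with all permutations and all $U^{\otimes2n}$. By Schur–Weyl duality, it is a scalar on each isotypic component. Each component contains a tensor product of normalized wedge vectors $u_1\wedge\dots\wedge u_{\ell_i}$, where $(u_j)$ is a fixed orthonormal basis and the column lengths $\ell_i$ sum to $2n$. Let $H_{[\ell]}$ be the leading $\ell\times\ell$ block of $H$ in this basis. The scalar is then
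$$\mathbb E\prod_i\det H_{[\ell_i]}\le\mathbb E\prod_i\prod_{j\le\ell_i}u_j^*Hu_j\le\mathbb E(1+tX)^{2n}\le e^{2n^2t^2/D}.$$
The first inequality is Hadamard's and the second is Hölder's. Together they form a special case of the inequality of Sra (2016).

By Cauchy–Schwarz, $1/9\le P_1(\mathcal E)^2\le2\delta\,e^{32n^2\epsilon^2/D}$. Therefore
$$n\ge\frac1\epsilon\sqrt{\frac D{32}\log\frac1{18\delta}}.\tag{G.1}$$
Pure states belong to $\mathcal M(\gamma)$, so this proves the first term for that family.

**General spectra.** The states $2q\,\psi\psi^*\oplus(1-2q)I_r/r$, with $r=\lceil1/q\rceil$, belong to $\mathcal G(q,\Delta)$. One can prepare $n$ copies of such a state from a $\mathrm{Binomial}(n,2q)$ number of copies of $\psi$. This number exceeds $n'=\lceil4qn+L\rceil$ with probability at most $e^{2qn(e-1)-n'}\le\delta$.

We thus obtain a pure-state protocol with $n'$ copies and failure probability at most $2\delta$. By (G.1) with $2\delta$ in place of $\delta$,
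$$4qn+L+1\ge c\sqrt{BL}/\epsilon.$$
Since $\sqrt{BL}/\epsilon\ge\sqrt{C'}L$, a large $C'$ absorbs the term $L+1$. Hence $n\ge c\sqrt{BL}/(q\epsilon)$. ∎
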